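# ON THE EXACT NUMBER OF INERTIAL TERMS NEEDED BY CONSTANT-COEFFICIENT ALGORITHMS FOR FIXED POINT AND MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classes of Lipschitz self-mappings of a real Hilbert space, of dimension at least two, which are defined by quadratic inequalities and contain the constant mappings. The algorithms we study have constant scalar coefficients and evaluate the mapping once per step. For each class we find the least number of inertial terms with which such an algorithm converges weakly to a fixed point of every member that has one. This number is one less than an explicit covering number of the interval $[0,1)$. Adding a vanishing viscosity term with any Meir-Keeler contraction makes the convergence strong.

As an application, suppose that a maximal monotone operator and a $\nu$-inverse strongly monotone operator are accessed only through their forward-backward mapping with a fixed step size $\lambda$. Then $m$ inertial terms suffice for all solvable problems if and only if $\lambda<\nu/\sin^2\frac{\pi}{4m+6}$. In particular, one inertial term raises the known bound $4\nu$ to $(6+2\sqrt5)\nu$.

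For classes containing no dilation $tI$ with $t\ge1$, we also obtain linear convergence. In infinite dimension its speed is optimal among deterministic algorithms, up to a factor depending only on the covering number.

**Key Words and Phrases**: Inertial term, fixed point problem, forward-backward algorithm, Meir-Keeler contraction, strong convergence, Grace-Walsh-Szegő theorem.

**2020 Mathematics Subject Classification**: 47H05, 47H09, 47J25, 47H10, 30C15.

## 1. Introduction

Let $H$ be a real Hilbert space, let $T:H\to2^H$ be maximal monotone, and let $S:H\to H$ be $\nu$-inverse strongly monotone ($\nu$-ism), that is, $\langle Sx-Sy,x-y\rangle\ge\nu\|Sx-Sy\|^2$ for all $x,y$. For every $\lambda>0$, the solutions of

$$0\in(S+T)x \tag{1.1}$$

are the fixed points of the forward-backward mapping

$$U_\lambda=(I+\lambda T)^{-1}(I-\lambda S). \tag{1.2}$$

If a solution exists, the Picard iterates of $U_\lambda$ converge weakly for $\lambda<2\nu$. Under-relaxation extends the range to $\lambda<4\nu$, see Giselsson [9] and Bartz, Dao and Phan [3]. To our knowledge, no larger range is known for general $S$ and $T$.

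Inertial terms go back to Polyak [18], and Alvarez and Attouch [2] brought them to monotone inclusions. Algorithms with several such terms are studied in [6, 7]. Jolaoso, Khamsi, Mewomo and Okeke [10] combined inertia with the viscosity method [15, 25]. One of their algorithms is

$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nx_n+\beta_nU_\lambda w_n+\delta_nf(x_n),\end{cases} \tag{1.3}$$

where $f$ is a Meir-Keeler contraction and $\theta_n\|x_n-x_{n-1}\|/\delta_n\to0$. Their theorems are stated for arbitrary $\lambda>0$. The proofs, however, use that $U_\lambda$ is nonexpansive, which can fail for $\lambda>2\nu$ (take $T=0$ and $S=I/\nu$).

In [10], as in much of the literature, inertia is added to an iteration that already converges. This leaves a basic question: *which problems can be solved only with inertia, and how many inertial terms do they need?*

We answer it for algorithms with constant coefficients. Given $U:H\to H$ and $x_{1-k},\dots,x_0\in H$, consider the following algorithm with $k-1$ inertial terms:

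$$\begin{cases} y_n=x_n+\displaystyle\sum_{i=1}^{k-1}\theta_i(x_{n+1-i}-x_{n-i}),\\[2mm] x_{n+1}=x_n+\displaystyle\sum_{i=1}^{k-1}\gamma_i(x_{n+1-i}-x_{n-i})+\beta\big[Uy_n-y_n+\delta_n(f(y_n)-y_n)\big].\end{cases} \tag{1.4}$$

Write $\Delta x=x-y$ and $\Delta U=Ux-Uy$. Let $\mathcal F$ be a class of mappings with a common Lipschitz constant, which contains the constant mappings and is defined by quadratic inequalities in $\Delta x$ and $\Delta U$. Call an interval $(a,b)$ *admissible* if every $U\in\mathcal F$ satisfies

$$\langle\Delta x-a\Delta U,\ \Delta x-b\Delta U\rangle\ge0\quad\text{for all }x,y\in H. \tag{1.5}$$

Let $N$ be the least number of admissible intervals that cover $[0,1)$.

In this paper we prove that, when $\dim H\ge2$, some algorithm (1.4) with $\delta_n\equiv0$ converges weakly for all solvable problems in $\mathcal F$ if and only if $k\ge N$. The necessity holds for every scheme with constant scalar coefficients that stores $k$ vectors and evaluates $U$ once per step. For $k\ge N$, the viscosity term gives strong convergence, with no summability or smallness condition on $x_n-x_{n-1}$. For the mapping (1.2), the condition $k\ge N$ reads

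$$\lambda<\frac{\nu}{\sin^2\frac{\pi}{4k+2}}.$$

If $\mathcal F$ contains no dilation $tI$ with $t\geq1$ and $H$ is infinite dimensional, we also determine the best speed of linear convergence of deterministic algorithms, up to a factor depending only on $N$.

The case $N=1$ is essentially the theory of strict pseudocontractions of Browder and Petryshyn [5]. For linear equations, multi-step methods and their optimal rates are classically described by rational functions and conformal mappings [8, 17], and Sarlette [21] studied the benefit of extra memory for symmetric linear maps. Vernimmen, Glineur, Goujaud and Taylor [26] determine the memory of a given method, and Shehu [22] finds sharp step sizes for given one-call methods. Here we optimize over the methods, for nonlinear mappings.

Several of our tools are borrowed. Operator classes are described by planar sets as in Ryu, Hannah and Yin [20]. The use of frequency-domain multipliers and a homotopy comes from control theory [11, 13, 27]. The outer step in Theorem 3.5 is modelled on Solodov and Svaiter [24], and the lower bound in Theorem 3.7 adapts the linear theory [8, 16].

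## 2. Preliminaries

In this section we fix the terminology and state the known results that we use. The fixed point set of $U$ is $\operatorname{Fix}(U)$, and $P_\Gamma$ is the metric projection onto a closed convex set $\Gamma$. For real $a<b$, we write $\mathbb D(a,b)$ for the open disc in $\mathbb C$ with diameter $(a,b)$.

**Definition 2.1.** Consider a finite or infinite family of real triples $(A_1,A_2,A_3)$ with $A_1\ge0$, and put

$$\Sigma=\{\zeta\in\mathbb C: A_1|\zeta|^2+2A_2\operatorname{Re}\zeta+A_3\ge0\ \text{for every triple}\}.$$

Assume that $\Sigma\ne\emptyset$ and $0\notin\Sigma$. The associated *quadratic class* $\mathcal F$ consists of all $U:H\to H$ such that

$$A_1\|\Delta x\|^2+2A_2\langle\Delta x,\Delta U\rangle+A_3\|\Delta U\|^2\ge0 \tag{2.1}$$

for every triple and all $x,y\in H$.

The condition $A_1\ge0$ says that constant mappings belong to $\mathcal F$. The condition $0\notin\Sigma$ gives the common Lipschitz constant $1/\operatorname{dist}(0,\Sigma)$. Contractions, nonexpansive mappings, strict pseudocontractions and Lipschitz pseudocontractions with given constants all form quadratic classes.

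**Definition 2.2.** A bounded interval $(a,b)$ is *admissible* if $\mathbb D(a,b)\cap\Sigma=\emptyset$. The *covering number* $N=N(\mathcal F)$ is the least number of admissible intervals whose union contains $[0,1)$. If there is no finite cover, then $N=\infty$.

**Lemma 2.3.** *Let $\mathcal F$ be a quadratic class, and let $\Omega$ be the compact set $\{0\}\cup\{1/\zeta:\zeta\in\Sigma\}$.*

(i) *Every $U\in\mathcal F$ satisfies* (1.5) *for every admissible interval. Any mapping that satisfies* (1.5) *for an interval satisfies it for each subinterval.*

(ii) *If $\zeta\in\Sigma$, $\operatorname{Re}\zeta'=\operatorname{Re}\zeta$ and $|\operatorname{Im}\zeta'|\ge|\operatorname{Im}\zeta|$, then $\zeta'\in\Sigma$.*

(iii) *Let $\mathsf m$ be a probability measure on $\Omega$. Regard $X=L^2(\mathsf m;\mathbb C)$ as a real Hilbert space, let $z$ be the coordinate function, and let $\iota:X\to H$ be a linear isometry. Then*

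$$Ux=\iota\,(z\,\iota^*x+1-z) \tag{2.2}$$

*belongs to $\mathcal F$. If $\mathsf m(\{1\})=0$, its only fixed point is $\iota1$.*

*Proof.* If $\Delta U=0$, then (1.5) and (2.1) are trivial. Otherwise take $\zeta$ with $|\zeta|=\|\Delta x\|/\|\Delta U\|$ and $\operatorname{Re}\zeta=\langle\Delta x,\Delta U\rangle/\|\Delta U\|^2$. The inequalities (2.1) mean $\zeta\in\Sigma$, and (1.5) means $\zeta\notin\mathbb D(a,b)$. This gives (i). Part (ii) follows from $A_1\ge0$.

For (iii), put $h=\iota^*\Delta x$. The left side of (2.1) is at least $\int(A_1+2A_2\operatorname{Re}z+A_3|z|^2)|h|^2\,d\mathsf m$, and the integrand is nonnegative on $\Omega$. A fixed point has the form $\iota g$ with $(1-z)(g-1)=0$. ∎

Taking point masses in (iii) shows that, for $\dim H\ge2$, Definition 2.2 agrees with the definition in the Introduction.

**Definition 2.4.** A *stationary scheme with $k$ registers* is a recursion

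$$y_n=\mathbf c^{\mathsf T}Z_n,\qquad Z_{n+1}=\mathbf MZ_n+\mathbf b\,Uy_n,\qquad Z_n\in H^k, \tag{2.3}$$

where $\mathbf M\in\mathbb R^{k\times k}$ and $\mathbf b,\mathbf c\in\mathbb R^k$ do not depend on $n$ or $U$.

Algorithm (1.4) with $\delta_n\equiv0$ is of this form, with $Z_n=(x_n,\dots,x_{n+1-k})$.

A mapping $f:H\to H$ is a *Meir-Keeler contraction* if for each $\varepsilon>0$ there is $\delta>0$ such that $\|f(x)-f(y)\|<\varepsilon$ whenever $\|x-y\|<\varepsilon+\delta$.

**Lemma 2.5.** [14, 25] *A Meir-Keeler contraction $f$ on $H$ is nonexpansive. For each $\varepsilon>0$ there is $r<1$ such that $\|f(x)-f(y)\|\le r\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$. If $\Gamma$ is nonempty, closed and convex, then $P_\Gamma\circ f$ has exactly one fixed point.*

**Lemma 2.6.** [4] *Let $V:H\to H$ be nonexpansive, with $\Gamma=\operatorname{Fix}(V)\neq\emptyset$. Then $\Gamma$ is closed and convex. If $u_n-Vu_n\to0$, every weak cluster point of $\{u_n\}$ lies in $\Gamma$. If, in addition, $\|u_n-x\|$ converges for each $x\in\Gamma$, then $\{u_n\}$ converges weakly to a point of $\Gamma$.*

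For a polynomial $p$ of degree at most $k$, let $\tilde p(w_1,\dots,w_k)$ be the unique symmetric polynomial, affine in each variable, with $\tilde p(w,\dots,w)=p(w)$. The map $p\mapsto\tilde p$ is linear and preserves real coefficients.

**Lemma 2.7.** (Grace-Walsh-Szegő, see [19, Section 3.4]) *If $w_1,\dots,w_k$ lie in a closed disc, then $\tilde p(w_1,\dots,w_k)=p(w)$ for some $w$ in that disc.*

## 3. Main results

The first result is the lower bound on the number of registers.

**Theorem 3.1.** *Let $\dim H\ge2$ and let $\mathcal F$ be a quadratic class. Suppose that the scheme* (2.3)*, started at $Z_0=0$, makes $\{y_n\}$ converge weakly to the fixed point of every mapping* (2.2) *in which $\mathsf m$ is a point mass at some $z\in\Omega\setminus\{1\}$. Then $k\ge N(\mathcal F)$.*

*Proof.* **Step I:** *A family of polynomials without zeros in the unit disc.* Write

$$w\,\mathbf c^{\mathsf T}(I-w\mathbf M)^{-1}\mathbf b=\frac{p(w)}{q(w)},$$

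where $p,q$ are coprime real polynomials of degree at most $k$, with $p(0)=0$ and $q(0)=1$.

Fix $z\in\Omega\setminus\{1\}$. The iterates stay in the plane $\iota X$, which we identify with $\mathbb C$. There $Uy=zy+1-z$, and $y_n\to1$ by assumption. The series $\hat y=\sum y_nw^n$ satisfies $\hat y=\frac pq\big(z\hat y+\frac{1-z}{1-w}\big)$. Hence

$$(1-w)\hat y(w)=\frac{(1-z)p(w)}{q(w)-zp(w)}.$$

The Taylor coefficients of the left side tend to $0$ and have sum $1$. So this rational function has no pole in $|w|\le1$, and it equals $1$ at $w=1$. Since $p$ and $q$ are coprime,

$$q(w)-zp(w)\ne0\qquad(|w|\le1,\ z\in\Omega\setminus\{1\}).$$

The choice $z=0$ also gives $p(1)=q(1)\neq0$.

**Step II:** *Splitting $p/q$ into $k$ discs.* By Lemma 2.7, $\tilde q-z\tilde p$ has no zero in the closed unit polydisc. Put

$$\varphi_j(w)=\frac{\tilde p}{\tilde q}(\underbrace{1,\dots,1}_{j-1},w,\underbrace{0,\dots,0}_{k-j}),\qquad j=1,\dots,k.$$

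On $|w|\le1$, each $\varphi_j$ is a real fractional linear function which is finite and omits $\Sigma\setminus\{1\}$. Moreover,

$$\varphi_1(0)=0,\qquad\varphi_j(1)=\varphi_{j+1}(0),\qquad\varphi_k(1)=1.$$

Discard the constant $\varphi_j$ and renumber; these relations are preserved. Each remaining $\varphi_j$ maps the closed unit disc onto a closed disc with a real diameter $I_j$. This diameter contains $\varphi_j(1)$, and it contains $\varphi_j(0)$ in its interior.

If $1\notin\Sigma$ or $1\notin I_j$, the closed disc misses the closed set $\Sigma$, so $I_j$ lies in an admissible interval. This proves the theorem when $1\notin\Sigma$.

If $1\in\Sigma$, let $j$ be the first index with $1\in I_j$. The line $\operatorname{Re}\zeta=1$ lies in $\Sigma$ by Lemma 2.3(ii). Hence $1$ is an endpoint of $I_j$, and the interior of $I_j$ is admissible. The union of $I_1,\dots,I_{j-1}$ and this interior is connected, contains $0$, and has $1$ in its closure. It therefore contains $[0,1)$, and $N\le k$. ∎

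We now show that this bound is attained for nonlinear mappings.

**Definition 3.2.** A *chain with $k$ links* consists of nodes $t_0<\dots<t_k$ and margins $r_0,\dots,r_k>0$ with $\max\{r_{j-1},r_j\}\le h_j:=t_j-t_{j-1}$. Its *intervals* and its *cost* are

$$(a_j,b_j)=(t_{j-1}-r_{j-1},\,t_j+r_j),\qquad K=\prod_{j=1}^k\frac{h_j^2}{r_{j-1}r_j}.$$

A mapping *obeys* the chain if it satisfies (1.5) for each $(a_j,b_j)$.

Fix $\sigma=1/200$. Given a chain, put $\omega_0=1$ and

$$\xi_j=\frac{h_j}{\sigma r_{j-1}}\,\omega_{j-1},\qquad\omega_j=\frac{h_j}{\sigma r_j}\,\xi_j,\qquad\chi_j=\sqrt{\omega_{j-1}\omega_j}=\xi_j\sqrt{r_{j-1}/r_j}. \tag{3.1}$$

Define

$$\zeta(s)=t_0+\sum_{j=1}^k\frac{h_js}{s+\xi_j},\qquad Q_j(\zeta)=\operatorname{Re}\big[(\zeta-a_j)(\bar\zeta-b_j)\big].$$

The function $Q_j$ is negative exactly on $\mathbb D(a_j,b_j)$. As $|s|$ grows in the right half-plane, $\zeta(s)$ passes through these discs in turn. The next lemma gives weights for which a disc containing $\zeta(s)$ always dominates the others.

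**Lemma 3.3.** *For $\operatorname{Re}s\ge0$ and $s\ne0$,*

$$\sum_{i=1}^k\frac{\omega_i}{h_i}\,\frac{Q_i(\zeta(s))}{|s+\chi_i|^2}\le-\frac18\min_{1\le j\le k}\frac{\omega_jr_j}{|s+\xi_j|^2}. \tag{3.2}$$

*Proof.* Choose $j$ with $\omega_{j-1}\le|s|\le\omega_j$, where the lower restriction is dropped if $j=1$ and the upper one if $j=k$. Put $u_i=s/(s+\xi_i)$ and $v_i=1-u_i$. Write $u,v,h$ for $u_j,v_j,h_j$, and note that $|u|,|v|\le1$. Let

$$F_i=\frac{\omega_i}{h_i}\frac{|s|^2}{|s+\chi_i|^2}Q_i(\zeta(s)),\qquad D=\omega_jr_j|u|^2.$$

It suffices to prove that $\sum_iF_i\le-D/8$.

**Step I:** *The position of $\zeta=\zeta(s)$.* We have $\zeta=t_{j-1}+hu+E$, where

$$E=E_+-E_-,\qquad E_+=\sum_{i>j}h_iu_i,\qquad E_-=\sum_{i<j}h_iv_i.$$

Suppose $j<k$. Then $|s+\xi_j|\le|s|+\xi_j\le2\omega_j$. Since $\operatorname{Re}u=(|s|^2+\xi_j\operatorname{Re}s)/|s+\xi_j|^2$, we get

$$|u|\ge\frac{|s|}{2\omega_j},\qquad\operatorname{Re}u\ge\max\Big\{\frac{|s|^2}{4\omega_j^2},\frac{\operatorname{Re}s}{2\omega_j}\Big\},\qquad|v|\ge\frac{\xi_j}{2\omega_j}=\frac{\sigma r_j}{2h}.$$

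For $i>j$ we have $\omega_j/\xi_i\le\sigma$, and so

$$|u_i|\le\frac{|s|}{\xi_i}\le\frac{2\omega_j}{\xi_i}|u|,\qquad0\le\operatorname{Re}u_i\le\frac{|s|^2}{\xi_i^2}+\frac{\operatorname{Re}s}{\xi_i}\le(2+4\sigma)\frac{\omega_j}{\xi_i}\operatorname{Re}u.$$

By (3.1), $h_{i+1}/\xi_{i+1}\le\sigma^2h_i/\xi_i$ and $h_{j+1}\omega_j/\xi_{j+1}=\sigma r_j$. Summing over $i>j$, we obtain

$$|E_+|\le3\sigma r_j|u|,\qquad|\operatorname{Re}E_+|\le3\sigma r_j\operatorname{Re}u,\qquad\sigma r_j\le2h|v|\qquad(j<k). \tag{3.3}$$

Replacing $s,\xi_i,\omega_i$ by their reciprocals and reversing the indices preserves the relations (3.1) and exchanges $u$ and $v$. Therefore

$$|E_-|\le3\sigma r_{j-1}|v|,\qquad|\operatorname{Re}E_-|\le3\sigma r_{j-1}\operatorname{Re}v,\qquad\sigma r_{j-1}\le2h|u|\qquad(j>1). \tag{3.4}$$

Put $Y=r_j\operatorname{Re}u+r_{j-1}\operatorname{Re}v$. Then

$$Y\ge r_j|u|^2+r_{j-1}|v|^2=r_j\frac{|s|^2+\chi_j^2}{|s+\xi_j|^2}\ge\frac{r_j|s+\chi_j|^2}{2|s+\xi_j|^2}. \tag{3.5}$$

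Since empty sums vanish, (3.3)-(3.5) give, for every $j$,

$$|E|\le12h|u||v|,\qquad|\operatorname{Re}E|\le3\sigma Y,\qquad|E||u||v|\le3\sigma Y. \tag{3.6}$$

**Step II:** *The term $F_j$.* From $\zeta-a_j=hu+r_{j-1}+E$ and $b_j-\zeta=hv+r_j-E$ we obtain

$$-Q_j(\zeta)=h^2\operatorname{Re}(u\bar v)+r_{j-1}r_j+hY+\operatorname{Re}\big[\bar E\,(h(v-u)+r_j-r_{j-1})\big]-|E|^2.$$

The first two terms are nonnegative. The factor multiplying $\bar E$ has real part at most $2h$ in modulus. Its imaginary part has modulus $2h|\operatorname{Im}(u\bar v)|\le2h|u||v|$. Hence (3.6) gives

$$-Q_j(\zeta)\ge(1-6\sigma-6\sigma-36\sigma)hY\ge hY/2.$$

By (3.5), $F_j\le-D/4$.

**Step III:** *The other terms.* Put

$$d_i=|\zeta-t_i|+r_i,\qquad\Phi_i=\frac{\omega_id_i^2}{r_i},\qquad\Psi_i=\frac{|s|^2d_i^2}{\omega_ir_i}.$$

We have $Q_i(\zeta)\le d_{i-1}d_i$, $d_{i-1}\le2h_id_i/r_i$ and $d_i\le2h_id_{i-1}/r_{i-1}$. Also $|s+\chi_i|\ge\max\{|s|,\chi_i\}$. Together with (3.1), these inequalities give

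$$F_i\le2\min\{\Phi_i,\Psi_{i-1}\},\qquad\Phi_{i-1}\le4\sigma^2\Phi_i,\qquad\Psi_i\le4\sigma^2\Psi_{i-1}.$$

Directly from (3.1),

$$\Phi_{j-1}=D\Big(\frac{\sigma d_{j-1}}{h|u|}\Big)^2,\qquad\Psi_j=D\Big(\frac{\sigma d_j}{h|v|}\Big)^2.$$

Let $j>1$. By (3.6), $|\zeta-t_{j-1}|\le13h|u|$. With (3.4), this yields $\Phi_{j-1}\le9D$. Hence

$$\sum_{i\le j-2}F_i\le\frac{72\sigma^2}{1-4\sigma^2}D\le73\sigma^2D.$$

If $|\zeta-t_{j-1}|\le r_{j-1}$, then $\zeta$ lies in the closure of $\mathbb D(a_{j-1},b_{j-1})$, so $F_{j-1}\le0$. Otherwise $d_{j-1}\le26h|u|$, so $F_{j-1}\le1352\sigma^2D$. In both cases $\sum_{i<j}F_i\le1425\sigma^2D$.

For $j<k$, the same argument with $\Psi$, (3.3) and $|\zeta-t_j|\le13h|v|$ gives $\sum_{i>j}F_i\le1425\sigma^2D$. Since $2850\sigma^2<1/8$, the lemma follows. ∎

The next algorithm is a mean value iteration in the sense of Mann [12]. It keeps $k$ running averages of the values of $U$, on $k$ different time scales.

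**Theorem 3.4.** *Consider a chain with $k$ links, $t_0=0$, $t_k=1$ and cost $K$. There are $c_j>0$ with $\sum c_j=1$, $\alpha_j\in[0,1)$, $M\ge1$ and $0<\rho\le1-\sigma^{2k}/(5K)$, all depending only on the chain, with the following property. If $U:H\to H$ obeys the chain, then $I-U$ is bijective with an $M$-Lipschitz inverse, and every sequence $Z_n=(z_{1,n},\dots,z_{k,n})$ generated by*

$$\begin{cases}y_n=\sum_{j=1}^kc_jz_{j,n},\\ z_{j,n+1}=\alpha_jz_{j,n}+(1-\alpha_j)Uy_n,\quad j=1,\dots,k,\end{cases} \tag{3.7}$$

*satisfies $\|Z_n-\mathbf 1x^*\|\le M\rho^n\|Z_0-\mathbf 1x^*\|$. Here $x^*$ is the fixed point of $U$ and $\mathbf 1x^*=(x^*,\dots,x^*)$.*

*Proof.* **Step I:** *Existence of $x^*$.* Let $r=\min r_j$. For $t\in[0,1]$, the interval $(t-r,t+r)$ lies in some $(a_j,b_j)$. By Lemma 2.3(i),

$$\|\Delta x-t\Delta U\|\ge r\|\Delta U\|.$$

Thus $U$ is $1/r$-Lipschitz and $\|\Delta x\|\le(1+1/r)\|\Delta x-t\Delta U\|$. If $I-tU$ is bijective and $|t'-t|<r$, then

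$$I-t'U=\big[I-(t'-t)U(I-tU)^{-1}\big](I-tU)$$

is bijective by the Banach contraction principle. Starting from $t=0$, we reach $t=1$ in finitely many steps. After a translation, we may assume $x^*=0$.

**Step II:** *The coefficients.* Replace $t_0,r_0,t_k,r_k$ by $-r_0/4$, $3r_0/4$, $1+r_k/4$, $3r_k/4$. The intervals do not change, and the new cost is at most $5K$. In the new notation, $t_0=-r_0/3$ and $t_k=1+r_k/3$. We apply (3.1) to this chain.

The function $\zeta(s)$ increases on $(0,\infty)$ from $t_0$ to $t_k$. Define $s_0<s_1$ by $\zeta(s_0)=0$ and $\zeta(s_1)=1$. We have

$$\zeta(\omega_0)-t_0\le\omega_0\sum_j\frac{h_j}{\xi_j}\le2\sigma r_0,\qquad\zeta(\omega_0/\sigma)-t_0\ge\frac{h_1r_0}{r_0+h_1}\ge\frac{r_0}2.$$

Hence $\omega_0<s_0<\omega_0/\sigma$. Symmetrically, $\sigma\omega_k<s_1<\omega_k$. In particular, all $\xi_j$ and $\chi_j$ lie in $(s_0,s_1)$. Put

$$R=\frac{s_1+s_0}{s_1-s_0},\qquad\rho=\frac1R,\qquad w=R\,\frac{s-s_0}{s+s_0},\qquad\alpha(\xi)=\frac{\xi-s_0}{R(\xi+s_0)}.$$

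Then $\rho\le1-\omega_0/\omega_k\le1-\sigma^{2k}/(5K)$. The closed right half-plane, together with $\infty$, corresponds to $|w|\le R$, and $s_0,s_1$ correspond to $w=0,1$. For $s_0<\xi<s_1$,

$$0<\alpha(\xi)<R^{-2},\qquad1-\alpha(\xi)w=\frac{2s_0}{\xi+s_0}\cdot\frac{s+\xi}{s+s_0}. \tag{3.8}$$

Let $\alpha_j=\alpha(\xi_j)$. By (3.8), $\frac s{s+\xi_j}-\frac{s_0}{s_0+\xi_j}$ is a positive multiple of $w/(1-\alpha_jw)$. Therefore

$$\zeta=\sum_{j=1}^kc_j\frac{(1-\alpha_j)w}{1-\alpha_jw}$$

with $c_j>0$, and $w=1$ gives $\sum c_j=1$.

Multiply (3.2) by $|s+s_0|^2$ and use (3.8). We find constants $M_j>0$ such that $\sum_jM_j|1-\alpha(\chi_j)w|^{-2}Q_j(\zeta)$ is bounded above by a negative constant. By continuity, this holds on all of $|w|\le R$. Near $w=1$ we also have $Q_k(\zeta)<0$. Hence, for sufficiently small $\varepsilon,c>0$, the functions

$$m_j(w)=M_j\frac{|1-w|^2}{|1-\alpha(\chi_j)w|^2}+\begin{cases}\varepsilon,&j=k,\\0,&j<k,\end{cases}$$

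satisfy

$$\sum_jm_j(w)Q_j(\zeta)\le-c\qquad(|w|\le R). \tag{3.9}$$

**Step III:** *An a priori estimate.* Let $0<R'\le R$, and suppose that $\sum R'^{2n}\|Z_n\|^2<\infty$. Put $v_n=Uy_n$, and set $y_n=v_n=0$ for $n<0$. Let $\hat y=\sum y_nw^n$, and define $\hat v,\hat z_j$ likewise. These series take values in the complexification of $H$. All integrals below are mean values over $|w|=R'$.

Let $\mathcal Q_j(y,v)=\operatorname{Re}\langle y-a_jv,y-b_jv\rangle$. Apply (1.5) to the pairs $(y_n,0)$ and $(y_n,y_{n-l})$, multiply by $R'^{2n}$, and sum over $n$. Parseval's identity gives

$$\int\mathcal Q_j(\hat y,\hat v)\ge0,\qquad\int|1-w^l|^2\mathcal Q_j(\hat y,\hat v)\ge0\quad(l\ge1).$$

For $0<\alpha<R^{-2}$ and $|w|=R'$, summing geometric series shows that

$$\sum_{l\ge1}\alpha^{l-1}|1-w^l|^2=\frac{1-\alpha^2R'^2}{(1-\alpha)(1-\alpha R'^2)}\cdot\frac{|1-w|^2}{|1-\alpha w|^2}.$$

The first factor on the right is positive. Consequently $\int m_j\mathcal Q_j(\hat y,\hat v)\ge0$ for each $j$.

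By (3.7),

$$\hat z_j=\frac{z_{j,0}+(1-\alpha_j)w\hat v}{1-\alpha_jw},\qquad\hat y=\zeta\hat v+\sum_j\frac{c_jz_{j,0}}{1-\alpha_jw}.$$

Since $\mathcal Q_j(\zeta\hat v,\hat v)=Q_j(\zeta)\|\hat v\|^2$, inequality (3.9) yields

$$0\le-c\|\hat v\|_{L^2}^2+C\|\hat v\|_{L^2}\|Z_0\|+C\|Z_0\|^2,$$

where $C$ depends only on the chain. So $\|\hat v\|_{L^2}$, and then each $\|\hat z_j\|_{L^2}$, is at most a constant times $\|Z_0\|$. That is,

$$\sum_{n\ge0}R'^{2n}\|Z_n\|^2\le C_0\|Z_0\|^2, \tag{3.10}$$

with $C_0\ge1$ depending only on the chain, and in particular not on $R'$.

**Step IV:** *Continuation to $R'=R$.* Since $U$ is Lipschitz, the series in (3.10) converges for small $R'$. Suppose it converges for some $R'\le R$, and let $S_n$ be its tail from index $n$. Applying (3.10) to the sequence started at $Z_n$ gives $S_n\le C_0(S_n-S_{n+1})$. Hence $S_n\le(1-1/C_0)^nS_0$, and the series also converges with $R'(1+\frac1{2C_0})$ in place of $R'$.

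After finitely many such steps, (3.10) holds with $R'=R$. The theorem follows with $M=\max\{\sqrt{C_0},1+1/r\}$. ∎

Theorem 3.4 forces the fixed point to be unique. We now treat the general case, in which $1$ may belong to $\Sigma$.

**Theorem 3.5.** *Let $\mathcal F$ be a quadratic class with $N(\mathcal F)\le k<\infty$. There are real numbers $\theta_i,\gamma_i$ $(1\le i\le k-1)$ and $\beta>0$, depending only on $\Sigma$, with the following property. Let $U\in\mathcal F$ and $\Gamma=\operatorname{Fix}(U)\ne\emptyset$. Then $\Gamma$ is closed and convex, and the following hold for arbitrary initial points in* (1.4).

(i) *If $\delta_n\equiv0$, then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $\Gamma$.*

(ii) *If $f$ is a Meir-Keeler contraction on $H$, $\delta_n>0$, $\delta_n\to0$ and $\sum\delta_n=\infty$, then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique fixed point of $P_\Gamma\circ f$.*

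*Proof.* Surplus coefficients can be set to zero, so we assume $k=N$. We first analyse a recursion with $k$ registers, and convert it into (1.4) at the end.

**Step I:** *Construction.* Take a minimal cover of $[0,1)$. Let $I_1$ be a member containing $0$, and let $I_{j+1}$ be a member containing the right endpoint of $I_j$, as long as this endpoint is less than $1$. Choosing $t_j$ slightly below the right endpoint of $I_j$, we obtain nodes

$$0=t_0<\dots<t_{k-1}=:t<1.$$

With sufficiently small margins, they form a chain with admissible intervals. Moreover, $(a,1)$ is admissible for some $a<t$.

Suppose $k\ge2$. For every $u\in H$, the mapping $x\mapsto tUx+(1-t)u$ obeys this chain rescaled by $1/t$. By Theorem 3.4, it has a unique fixed point $Ju$, and $J$ is Lipschitz. Let $\alpha_j,c_j$ $(j<k)$ be the coefficients supplied by that theorem. Put $G=I-U$ and $B=I-f$, and consider

$$\begin{cases}y_n=\sum_{j<k}c_jz_{j,n},\qquad g_n=Gy_n,\qquad\tilde g_n=g_n+\delta_nBy_n,\\ z_{j,n+1}=\alpha_jz_{j,n}+(1-\alpha_j)\big[t(y_n-\tilde g_n)+(1-t)u_n\big],\quad j<k,\\ u_{n+1}=u_n-\eta\tilde g_n,\end{cases} \tag{3.11}$$

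where $\eta\in(0,1]$ will be chosen below. If $k=1$, then $t=0$ and there are no $z_j$; we set $J=I$ and $y_n=u_n$.

Put $\tau=t/(1-t)$ and $\mu=\tau-a/(1-a)>0$. The definition of $J$, and (1.5) for $(a,1)$, give

$$u=Ju+\tau GJu,\qquad\langle\Delta G,\Delta x\rangle\ge(\mu-\tau)\|\Delta G\|^2. \tag{3.12}$$

Thus $GJ$ is $\mu$-ism, its zero set is $\Gamma$, and $J=I$ on $\Gamma$. So Lemma 2.6 applies to the nonexpansive mapping $I-\mu GJ$. In particular, $\Gamma$ is closed and convex.

**Step II:** *A Lyapunov inequality.* In this step, the positive constants $C,C_1,C_2,c$ depend only on the chain and on $a$.

Let $\Theta_u:H^{k-1}\to H^{k-1}$ be one step of (3.7) for the mapping $tU+(1-t)u$. Choose $l$ with $M\rho^l\le1/2$, and put

$$e(Z,u)=\sum_{i=0}^{l-1}\|\Theta_u^iZ-\mathbf 1Ju\|.$$

This function is Lipschitz in $(Z,u)$, and $\|Z-\mathbf 1Ju\|\le e(Z,u)\le lM\|Z-\mathbf 1Ju\|$. Moreover,

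$$e(\Theta_uZ,u)\le e(Z,u)-\tfrac12\|Z-\mathbf 1Ju\|\le\rho_1e(Z,u),\qquad\rho_1=1-\frac1{2lM}.$$

Let $e_n=e((z_{j,n})_{j<k},u_n)$. For $k=1$, put $e_n=0$ and $\rho_1=1/2$. By (3.11), $e_{n+1}\le\rho_1e_n+C(\eta\|g_n\|+\delta_n\|By_n\|)$. Hence

$$e_{n+1}^2\le\rho_1e_n^2+C\big(\eta^2\|g_n\|^2+\delta_n^2\|By_n\|^2\big). \tag{3.13}$$

Since $\|y_n-Ju_n\|\le e_n$ and $G$ is Lipschitz, (3.12) gives

$$\|g_n-GJu_n\|\le Ce_n,\qquad\|u_n-y_n-\tau g_n\|\le Ce_n. \tag{3.14}$$

Fix $x^*\in\Gamma$. By (3.12) and (3.14),

$$2\langle g_n,u_n-x^*\rangle\ge2\mu\|g_n\|^2-Ce_n\|g_n\|\ge\mu\|g_n\|^2-C_1e_n^2.$$

It follows that

$$\begin{aligned}\|u_{n+1}-x^*\|^2\le{}&\|u_n-x^*\|^2-\eta(\mu-2\eta)\|g_n\|^2+C_1\eta e_n^2\\&-2\eta\delta_n\langle By_n,u_n-x^*\rangle+2\delta_n^2\|By_n\|^2.\end{aligned}$$

None of the constants so far depends on $\eta$. Put $C_2=(C_1+1)/(1-\rho_1)$ and

$$V_n=\|u_n-x^*\|^2+C_2\eta e_n^2,\qquad E_n=(\|g_n\|^2+e_n^2)^{1/2}.$$

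Add $C_2\eta$ times (3.13) to the last inequality. In the resulting bound for $V_{n+1}-V_n$, the coefficient of $e_n^2$ is $-\eta$, and that of $\|g_n\|^2$ is $-\eta(\mu-2\eta-CC_2\eta^2)$. Fix $\eta$ so small that the latter is negative.

By (3.14), $\|u_n-y_n\|\le CE_n$. Young's inequality therefore allows us to replace $u_n$ by $y_n$ in the inner product, and we obtain

$$V_{n+1}\le V_n-cE_n^2-2\eta\delta_n\langle By_n,y_n-x^*\rangle+C\delta_n^2\|By_n\|^2. \tag{3.15}$$

We also have $\|y_n-x^*\|\le e_n+\|Ju_n-Jx^*\|\le C\sqrt{V_n}$.

**Step III:** *Convergence of $\{u_n\}$ and $\{y_n\}$.* If $\delta_n\equiv0$, then (3.15) shows that $E_n\to0$ and that $\|u_n-x^*\|$ converges for each $x^*\in\Gamma$. By (3.14), $GJu_n\to0$ and $u_n-y_n\to0$. Lemma 2.6 gives weak convergence to a point of $\Gamma$.

In case (ii), take $x^*=P_\Gamma f(x^*)$, so that $\langle Bx^*,x-x^*\rangle\ge0$ for all $x\in\Gamma$. Fix $\varepsilon>0$. We claim that there is $c_\varepsilon>0$ such that, for all large $n$,

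$$V_n\ge\varepsilon\quad\Longrightarrow\quad V_{n+1}\le V_n-c_\varepsilon\delta_n. \tag{3.16}$$

If not, (3.15) gives a subsequence along which $V_n\ge\varepsilon$ and

$$\frac{cE_n^2}{\delta_n}+2\eta\langle By_n,y_n-x^*\rangle-C\delta_n\|By_n\|^2\le o(1). \tag{3.17}$$

By Lemma 2.5, $\|By\|\le\|Bx^*\|+2\|y-x^*\|$. The same lemma gives $r<1$ such that

$$\langle By,y-x^*\rangle\ge(1-r)\|y-x^*\|^2-\|Bx^*\|\|y-x^*\|\qquad\text{for }\|y-x^*\|\ge1.$$

Since $\delta_n\to0$, (3.17) forces $y_n$ to be bounded along the subsequence, and then $E_n\to0$ along it.

Its weak cluster points therefore lie in $\Gamma$, so $\liminf\langle Bx^*,y_n-x^*\rangle\ge0$. Also $\liminf\|y_n-x^*\|^2\ge\varepsilon$, so Lemma 2.5 gives $\liminf\langle By_n-Bx^*,y_n-x^*\rangle>0$. This contradicts (3.17) and proves (3.16).

Since $\sum\delta_n=\infty$, (3.16) implies that $V_n<\varepsilon$ for infinitely many $n$. If $V_n<\varepsilon$ and $n$ is large, then (3.15) gives $V_{n+1}\le2\varepsilon$. Together with (3.16), this shows that $V_n\le2\varepsilon$ for all large $n$. Thus $V_n\to0$, and $u_n,y_n\to x^*$.

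**Step IV:** *The inertial form.* With $Z_n=(z_{1,n},\dots,z_{k-1,n},u_n)$, the recursion (3.11) reads

$$y_n=\mathbf c^{\mathsf T}Z_n,\qquad Z_{n+1}=\mathbf MZ_n-\mathbf b\,\tilde g_n.$$

Here $\mathbf M\mathbf 1=\mathbf 1$, $\mathbf c^{\mathsf T}\mathbf 1=1$, the last row of $\mathbf M$ is $(0,\dots,0,1)$, and the last entry of $\mathbf b$ is $\eta$. The leading block $\mathbf M'$ of order $k-1$ is nonnegative, with row sums $\alpha_j+t(1-\alpha_j)<1$. Define the $\gamma_i$ by

$$D(w)=\det(I-w\mathbf M')=1-\sum_{i=1}^{k-1}\gamma_iw^i.$$

Then $D$ has no zero in $|w|\le1$, and $D(1)>0$. Put $\beta=\eta D(1)$ and

$$\mathbf p(w)=\beta^{-1}\operatorname{adj}(I-w\mathbf M)\,\mathbf b=\sum_{i=0}^{k-1}\mathbf p_iw^i,$$

so that

$$(I-w\mathbf M)\mathbf p(w)=\beta^{-1}(1-w)D(w)\,\mathbf b. \tag{3.18}$$

The last entry of $\mathbf p(w)$ is $D(w)/D(1)$. Also $\mathbf p(1)\in\ker(I-\mathbf M)=\mathbb R\mathbf 1$. Hence $\mathbf p(1)=\mathbf 1$, and we may define the $\theta_i$ by

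$$\mathbf c^{\mathsf T}\mathbf p(w)=1+(1-w)\sum_{i=1}^{k-1}\theta_iw^{i-1}.$$

Now let $\{x_n\}$ satisfy (1.4), and put $Z_n=\sum_i\mathbf p_ix_{n-i}$. Then $\mathbf c^{\mathsf T}Z_n=y_n$, and (3.18) gives $Z_{n+1}-\mathbf MZ_n=-\mathbf b\,\tilde g_n$. So $Z_n$ satisfies (3.11), and Step III applies. The last entry of $Z_n$ is given by

$$D(1)u_n=x_n-\sum_{i=1}^{k-1}\gamma_ix_{n-i}.$$

The Taylor coefficients of $D(1)/D(w)$ decay geometrically and have sum $1$. Up to a geometrically decaying term, $\{x_n\}$ is their convolution with $\{u_n\}$. Hence $\{x_n\}$ has the same weak or strong limit as $\{u_n\}$. ∎

Combining Theorems 3.1 and 3.5 gives the characterization.

**Corollary 3.6.** *Let $\dim H\ge2$, let $\mathcal F$ be a quadratic class and let $k\ge1$. The following are equivalent.*

(i) *Some stationary scheme with $k$ registers makes $\{y_n\}$ converge weakly to a fixed point, for all initial data and all $U\in\mathcal F$ with $\operatorname{Fix}(U)\neq\emptyset$.*

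(ii) *Some algorithm* (1.4) *with $k-1$ inertial terms has both convergence properties of Theorem 3.5.*

(iii) *$N(\mathcal F)\le k$.*

*If $\mathcal F$ is defined by $l$ inequalities and contains no dilation $tI$ with $t>1$, then these conditions hold with $k=l$.*

*Proof.* Only the last statement remains. For $t>0$, we have $tI\in\mathcal F$ if and only if $1/t\in\Sigma$. So each point of $[0,1)$ violates one of the $l$ inequalities defining $\Sigma$. The set where one inequality fails is empty, an open disc centred on $\mathbb R$, or an open half-plane with vertical boundary. Its trace on $[0,1)$, if nonempty, lies in a single admissible interval. ∎

Our last general result shows that a bounded multiple of the minimal memory already gives nearly the best possible speed. Suppose that $\Sigma\cap[0,1]=\emptyset$, that is, $\mathcal F$ contains no $tI$ with $t\ge1$. Then $N<\infty$ by compactness. Put

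$$d(t)=\operatorname{dist}(t,\Sigma),\qquad\kappa=\exp\int_0^1\frac{dt}{d(t)}.$$

For Banach contractions with constant $L$, this gives $\kappa=1/(1-L)$.

**Theorem 3.7.** *Let $\mathcal F$ be a quadratic class with $\Sigma\cap[0,1]=\emptyset$.*

(i) *Some algorithm* (3.7) *with at most $38N$ registers converges linearly on all of $\mathcal F$, with factor $\rho\le1-c^N/\kappa$. Here $c>0$ is an absolute constant.*

(ii) *Let $H$ be infinite dimensional. For every deterministic algorithm that evaluates $U$ at $n$ points and returns $x_n$, there is an affine $U\in\mathcal F$ with fixed point $x^*$ such that $\|x^*\|=1$ and*

$$\|x_n-x^*\|\ge\Big(1-\frac2{\kappa+1}\Big)^n.$$

*Proof.* (i) The function $d$ is $1$-Lipschitz, so $\kappa\ge1+1/d(0)$. If $\log\kappa<1/4$, all members of $\mathcal F$ are $\frac12$-contractions, and the Picard iteration suffices.

Otherwise, divide $[0,1]$ into $\lceil4\log\kappa\rceil$ cells on which $\int dt/d(t)$ has the same value $\ell\in[1/8,1/4]$. If a cell has length $h$ and $t$ is either endpoint, then

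$$\tfrac1{10}\le1-e^{-\ell}\le h/d(t)\le e^\ell-1\le\tfrac3{10}.$$

Give each grid point $t$ the margin $d(t)/10$. Neighbouring grid points $t<t'$ then form a link whose interval lies in $(t-d(t),t+d(t))$, and is therefore admissible. This link contributes a factor at most $9$ to the cost.

We now remove most of the grid points. Take a cover of $[0,1)$ by $N$ admissible intervals, and let $(a,b)$ be one of them. On its left half,

$$d(t)\ge t-a,\qquad|d(t)-d(a)|\le t-a.$$

Call the part of this half where $t-a\le d(a)$ *short*. There $d(t)\ge d(a)/2$, so $\int dt/d(t)\le2$, and the part contains at most $17$ grid points.

Call the remaining part *long*. There $t-a\le d(t)\le2(t-a)$. Any two grid points $t<t'$ in it form a link whose interval lies in $(a,b)$. Its factor in the cost is

$$\frac{100(t'-t)^2}{d(t)d(t')}\le100\,\frac{d(t')}{d(t)}\le100\exp\int_t^{t'}\frac{d\tau}{d(\tau)}.$$

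The right half is treated symmetrically.

Start at $0$. From each node, move to the farthest later grid point that shares a long part with it, or to the next grid point if there is none. Each long part then contains at most two nodes. We obtain a chain with $k\le2N(17+2)=38N$ links and cost $K\le100^k\kappa$. Theorem 3.4 gives (i).

(ii) Let $W$ be the component of $\mathbb C\setminus\Sigma$ containing $[0,1]$. By Lemma 2.3(ii), it is symmetric about $\mathbb R$ and retracts vertically onto an interval, so it is simply connected. Let $\varphi$ map $W$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. Then $\varphi$ is real and increasing on $[0,1]$.

Fix $t\in[0,1]$, and let $\xi+i\upsilon\in\Sigma$, with $\upsilon\ge0$, be a point nearest to $t$. By Lemma 2.3(ii), $W$ lies in the image of the strip $|\operatorname{Im}u|<\pi/2$ under $\xi+\upsilon\sinh u$ if $\upsilon>0$, or under one of $\xi\pm e^u$ if $\upsilon=0$. The hyperbolic density of this image at $t$ is $1/d(t)$. By the Schwarz-Pick lemma,

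$$\frac{2\varphi'(t)}{1-\varphi(t)^2}\ge\frac1{d(t)}.$$

Integration gives $\varphi(1)\ge(\kappa-1)/(\kappa+1)$.

Let $p$ be a real polynomial of degree at most $n$ with $p(1)=1$. The maximum principle for $\varphi(\zeta)^np(1/\zeta)$ on $W$ gives $\max_\Omega|p|\ge\varphi(1)^n$. The quantity $\int|p|^2d\mathsf m$ is convex and continuous in $p$. It is affine and continuous in $\mathsf m$ on the weak\* compact set of probability measures on $\Omega$. By the minimax theorem [23], a single measure $\mathsf m$ satisfies $\|p\|_{L^2(\mathsf m)}\ge\varphi(1)^n$ for all these $p$.

In $X=L^2(\mathsf m;\mathbb C)$, put $X_0=\{0\}$ and $X_i=\{(1-z)p(z):p\text{ real},\ \deg p<i\}$. The mapping $U_0h=zh+1-z$ sends $X_i$ into $X_{i+1}$, and $\operatorname{dist}(1,X_n)\ge\varphi(1)^n$.

We build the isometry $\iota$ while the algorithm runs. Suppose $\iota$ is defined on $X_i$ and the algorithm queries $x_i$, where $0\le i<n$. Extend $\iota$ to $X_{i+1}$, sending $X_{i+1}\ominus X_i$ into the orthogonal complement of $\iota X_i$ and $x_0,\dots,x_i$. Answer the query with $\iota U_0(\iota|_{X_i})^*x_i$. When $x_n$ is returned, send $X\ominus X_n$ into the orthogonal complement of $\iota X_n$ and $x_0,\dots,x_n$.

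Then $\iota^*x_i\in X_i$ for all $i\le n$, so all answers agree with the mapping (2.2). Its fixed point is $x^*=\iota1$, and

$$\|x_n-x^*\|\ge\|\iota^*x_n-1\|\ge\varphi(1)^n.\qquad∎$$

**Remark 3.8.** Theorem 3.1 concerns constant coefficients and one evaluation of $U$ per step. We make no claim about the memory of adaptive or time-varying algorithms. The numerical constants in our constructions are chosen for ease of proof and are not meant for computation.

## 4. Applications

4.1. **The forward-backward algorithm with large step size.** Put

$$\Lambda_k=\frac1{\sin^2\frac\pi{4k+2}}.$$

**Theorem 4.1.** *Let $\lambda,\nu>0$ and $k\ge1$.*

(i) *Suppose $\lambda<\Lambda_k\nu$. There are coefficients $\theta_i,\gamma_i,\beta$, depending only on $\lambda/\nu$, with the following property. Let $S:H\to H$ be $\nu$-ism, let $T$ be maximal monotone, and let $\Gamma=(S+T)^{-1}(0)\ne\emptyset$. Then* (1.4) *with $U=U_\lambda$ and $\delta_n\equiv0$ converges weakly to a point of $\Gamma$. With $f$ and $\{\delta_n\}$ as in Theorem 3.5*(ii)*, it converges strongly to the fixed point of $P_\Gamma\circ f$.*

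(ii) *Suppose $\lambda\ge\Lambda_k\nu$ and $\dim H\ge2$. For every stationary scheme with $k$ registers, there are such $S$ and $T$ for which* (1.1) *has a unique solution, but the sequence $\{y_n\}$ generated with $U=U_\lambda$ and $Z_0=0$ does not converge weakly to it.*

*Proof.* Let $s=\lambda/\nu$. A $\nu$-ism operator is also $\nu'$-ism for $\nu'<\nu$, and $\Lambda_k\ge4$. So we may assume $s>2$.

**Step I:** *The class.* The operator $S$ is $\nu$-ism if and only if $\|\lambda\Delta S-\frac s2\Delta x\|\le\frac s2\|\Delta x\|$ for all $x,y$. For $U=U_\lambda$, firm nonexpansiveness of the resolvent therefore gives

$$\|\Delta U\|^2\le\langle\Delta U,\Delta x-\lambda\Delta S\rangle\le\Big(1-\frac s2\Big)\langle\Delta U,\Delta x\rangle+\frac s2\|\Delta U\|\|\Delta x\|. \tag{4.1}$$

Since $2\|\Delta U\|\|\Delta x\|=\inf_{\varepsilon>0}(\varepsilon\|\Delta x\|^2+\varepsilon^{-1}\|\Delta U\|^2)$, the inequality between the outer terms defines a quadratic class. Its planar set is

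$$\Sigma_s=\Big\{\zeta:\frac s2|\zeta|-\Big(\frac s2-1\Big)\operatorname{Re}\zeta\ge1\Big\}.$$

Every mapping (2.2) of this class is a forward-backward mapping. To see this, put $g(z)=1-\frac s2+\frac s2\frac z{|z|}$ and $g(0)=1$, so that $|g|\ge1$. Define

$$Sx=\lambda^{-1}\iota\big((1-g)\iota^*x\big),\qquad Jx=\iota\big((z/g)\,\iota^*x+1-z\big).$$

Since $\operatorname{Re}(1-g)=|1-g|^2/s$, the operator $S$ is $\nu$-ism. For $z\in\Omega\setminus\{0\}$, the condition $1/z\in\Sigma_s$ reads $\operatorname{Re}(g/z)\ge1$. Hence $J$ is firmly nonexpansive, and so $J=(I+\lambda T)^{-1}$ for a maximal monotone $T$ [4]. Finally, $J(I-\lambda S)$ is the mapping (2.2).

By Theorems 3.1 and 3.5, it remains to show that $N\le k$ if and only if $s<\Lambda_k$.

**Step II:** *The covering number.* Define $\alpha\in(0,\pi/2)$ by $\cos\alpha=1-2/s$, that is, $\sin^2(\alpha/2)=1/s$. The complement of $\Sigma_s$ is the interior of the ellipse

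$$\zeta(\phi)=A(\cos\alpha-\cos\phi+i\sin\alpha\sin\phi),\qquad A=\frac1{1+\cos\alpha}.$$

Parametrize its major axis by $x(\psi)=A(\cos\alpha-\cos\psi)$, $0\le\psi\le\pi$. Then $x(\alpha)=0$ and $x(\pi)=1$.

Let $a=x(\psi-\vartheta)$ and $b=x(\psi+\vartheta)$, where $0<\vartheta\le\psi\le\pi-\vartheta$. Expanding gives

$$\frac{\operatorname{Re}\big[(\zeta(\phi)-a)(\overline{\zeta(\phi)}-b)\big]}{A^2}=(\cos\phi\cos\vartheta-\cos\psi)^2+(\cos^2\vartheta-\cos^2\alpha)\sin^2\phi.$$

If $\vartheta\le\alpha$, this is nonnegative for all $\phi$. The disc $\mathbb D(a,b)$ then misses the ellipse and has its centre inside, so $(a,b)$ is admissible.

If $\vartheta>\alpha$, we may shrink the interval slightly and assume $\alpha<\vartheta<\psi<\pi-\vartheta$. The choice $\cos\phi=\cos\psi/\cos\vartheta\in(-1,1)$ makes the expression negative, so $(a,b)$ is not admissible.

Thus, in the angular parameter, the admissible intervals are exactly the open subintervals of $(0,\pi)$ of length at most $2\alpha$. We can cover $[\alpha,\pi)$ by $k$ of them if and only if $2k\alpha>\pi-\alpha$. This is equivalent to $s<\Lambda_k$. ∎

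Table 1. Exact step size thresholds, rounded to two decimals.

| Inertial terms $k-1$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Threshold $\Lambda_k$ for $\lambda/\nu$ | 4 | $6+2\sqrt5\approx10.47$ | 20.20 | 33.16 | 49.37 |

**Remark 4.2.** Every step size is covered by finitely many inertial terms, asymptotically $\frac\pi4\sqrt{\lambda/\nu}$ of them. This does not make very large steps fast.

Indeed, let $s>2$ and let $T$ be $\mu$-strongly monotone. The left side of (4.1) gains the factor $1+\lambda\mu$, and Step I applies with $\Sigma=(1+\lambda\mu)\Sigma_s$. The minor semi-axis of this ellipse is $(1+\lambda\mu)/\sqrt{s-1}$. Hence, in infinite dimension, Theorem 3.7(ii) applies to every deterministic algorithm that uses only $U_\lambda$, with

$$\kappa\ge\exp\frac{\sqrt{s-1}}{1+\lambda\mu}.$$

4.2. **Cohypomonotone equations.** Let $\rho\ge0$ and $L>0$. Consider the equation $Gx=0$, where $G:H\to H$ is $L$-Lipschitz and $\langle\Delta G,\Delta x\rangle\ge-\rho\|\Delta G\|^2$. Alacaoglu, Kim and Wright [1] reached the range $\rho L<1$, also for inclusions and with complexity bounds, by means of an inner loop. For equations, one inertial term and one evaluation per step are enough.

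**Theorem 4.3.** *Let $\dim H\ge2$, and consider all such operators $G$ that have a zero. If $\rho L<1$, some algorithm* (1.4) *with $U=I-G/L$ and one inertial term has both convergence properties of Theorem 3.5, and no stationary scheme with one register converges for all these $G$. If $\rho L\ge1$, no stationary scheme converges for all of them, whatever its number of registers.*

*Proof.* In terms of $U$, the two assumptions define a quadratic class with

$$\mathbb C\setminus\Sigma=\{\operatorname{Re}\zeta<\tfrac12\}\cup\mathbb D\Big(\frac{\rho L}{1+\rho L},1\Big).$$

If $\rho L\ge1$, then $\frac12\in\Sigma$, so $N=\infty$. If $\rho L<1$, then $N\le2$. The point $(1+i)/2\in\Sigma$ lies in every disc $\mathbb D(a,b)$ with $a<0$ and $b\ge1$, so $N=2$. Now apply Corollary 3.6. ∎

## 5. Conclusion

We studied quadratic classes of Lipschitz mappings that contain the constant mappings, in Hilbert spaces of dimension at least two. Our results are the following.

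(i) Algorithms with constant coefficients and one evaluation per step need exactly $N-1$ inertial terms, where $N$ is the covering number of the class. A scheme with fewer registers already fails on an affine mapping of a plane.

(ii) With the same number of terms, a Meir-Keeler viscosity term gives strong convergence. The inertial coefficients stay constant, and no condition is imposed on the iterates.

(iii) For such algorithms applied to the forward-backward mapping, the exact step size range with $m$ inertial terms is $\lambda<\nu/\sin^2\frac\pi{4m+6}$.

(iv) If the class contains no $tI$ with $t\ge1$, then $38N$ registers give linear convergence. In infinite dimension, the gap $1-\rho$ is optimal among deterministic algorithms, up to a factor depending only on $N$.
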